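# Sharing Sparse Graphs without Names: Privacy and Anonymity Both Cost $\Theta(1/\log^* n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Epasto, Esfandiari, Mirrokni and Munoz Medina proved that an edge differentially private release of a sparse user–feature graph can guarantee constant Jaccard similarity only if $\epsilon=\Omega(\log n)$. We ask what happens when similarity is measured up to renaming the nodes. For $d$-regular graphs the barrier survives: the best similarity jumps from $2/d$ to $1$ at $\epsilon=\ln n$. For planar graphs with arbitrary degrees, the best similarity at constant $\epsilon$ is $1-\Theta(1/\log^* n)$, and for forests it is $1-\Theta(1/\log\log n)$. We also determine the planar rate for every smaller $\epsilon$. When each user has boundedly many features, it equals, up to constants, the cost of hiding every user among $k=1/\epsilon$ structurally identical users.

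## 1 Introduction

A data owner who publishes a whole user–feature graph wants the published graph to resemble the true one. Epasto et al. (2022) measure resemblance by the Jaccard similarity of the edge sets. They show that differential privacy cannot achieve it with a meaningful $\epsilon$, and they turn to a variant of $k$-anonymity.

Their measure rewards an edge only if it joins the correct named user to the correct named feature. An analyst who studies the structure of a network does not need those names. So it is natural to ask: *how similar can a private graph be to the input when the nodes may be renamed, and does anonymity still do better?* The definition of differential privacy stays the same. Only the measure of utility changes.

Call one minus the similarity the *loss*. For constant $\epsilon$ we obtain the following optimal worst-case losses, where $n$ is the number of users.

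| Inputs | Optimal loss |
|---|---|
| $d$-regular graphs, fixed $d\ge3$ | $1-2/d+o(1)$ |
| planar graphs | $\Theta(1/\log^* n)$ |
| forests | $\Theta(1/\log\log n)$ |

The second row is our main result (Theorems 4.2 and 5.1). It says that the number of users needed to guarantee similarity $1-\eta$ is a tower of twos of height $\Theta(1/\eta)$. The upper bound holds for every class with strongly sublinear separators. The lower bound holds already for treewidth two, with at most two features per user. More generally, the optimal loss is $\Theta(1/\Lambda(1/\epsilon))$ for all $\epsilon=O(1)$, where
$$\Lambda(\kappa)=\max\{1,\ \log^* n-\log^*\kappa\}.$$

Without names, the counterpart of $k$-anonymity asks that automorphisms map every user to at least $k$ users. For bounded user degree we show that its optimal loss is $\Theta(1/\Lambda(k))$ (Theorems 4.6 and 5.1). The two notions therefore have the same worst-case price on these graphs.

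The iterated logarithm comes from popular features. They are few, but they may meet every edge, so they cannot be discarded. Our algorithm finds a very wide range of degrees that carries few edges, and there is room for only about $\log^* n$ such ranges. Our hard instances put equal weight on each of about $\log^* n$ scales.

The anonymization algorithm runs in polynomial time. The private mechanisms are not efficient, and all our bounds are asymptotic, with large constants.

## 2 Related work

The closest work is that of Epasto et al. (2022), whose model we use. Accuracy up to relabeling appears in private graphon estimation (Borgs, Chayes and Smith, 2015), which recovers a generating model and not the edges themselves. It also appears in the private release of frequency lists (Blocki, Datta and Bonneau, 2016), which is essentially our problem with one feature per user. Anonymity through automorphisms was proposed by Zou, Chen and Özsu (2009), Wu et al. (2010), and Cheng, Fu and Liu (2010). We know of no published tight bound for either of our problems on planar graphs.

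Approximation up to isomorphism is studied in property testing. Newman and Sohler (2013) treat hyperfinite graphs of bounded degree, and Basu, Kumar and Seshadhri (2021) construct many bounded-degree planar graphs that are pairwise far apart. Kusumoto and Yoshida (2014) and Babu, Khoury and Newman (2016) allow unbounded degrees in forests and outerplanar graphs. Our decomposition into hubs and small pieces follows their approach. The rate $n/\log\log n$ occurs in the theorem of Alon, Caro and Krasikov (1993) on splitting a tree into two isomorphic parts, and our upper bound for forests is in that spirit.

Our mechanisms run the exponential mechanism (McSherry and Talwar, 2007) on a net, as in Blum, Ligett and Roth (2008). Our privacy lower bounds are reconstruction arguments (Dinur and Nissim, 2003). The idea of using a robustly asymmetric graph to transfer lower bounds from strings to unlabeled graphs is due to Goldreich and Wigderson (2021). We build planar graphs of this kind by iterating the polynomial designs of Nisan and Wigderson (1994). Superposing tower-spaced scales is familiar from the lower bound of Gowers (1997) for the regularity lemma.

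## 3 Setup

Let $U$ be a set of $n$ users and $F$ a set of $n$ features, with $n$ sufficiently large. We identify a graph with its edge set $G\subseteq U\times F$ and write $\oplus$ for symmetric difference. A *dataset* is a graph in which every user has a feature, so it has at least $n$ edges. Utility is measured on datasets, while privacy is required on all graphs. We write $\log$ for $\log_2$, and $\log^*x$ for the number of applications of $\log$ needed to bring $x$ to at most $1$.

**Definition 3.1 (Edge differential privacy).** A mechanism $\mathcal M$ from graphs to graphs is $(\epsilon,\delta)$-private if
$$P(\mathcal M(G)\in A)\le e^\epsilon P(\mathcal M(G')\in A)+\delta$$
for every set $A$ of graphs whenever $|G\oplus G'|=1$. It is $\epsilon$-private if this holds with $\delta=0$.

**Definition 3.2 (Similarity up to renaming).** A *renaming* is a permutation $\pi$ of $U\cup F$ that preserves $U$ and $F$. Let
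$$J^*(G,H)=\max_\pi\frac{|\pi G\cap H|}{|\pi G\cup H|},\qquad \operatorname{dist}(G,H)=\min_\pi|\pi G\oplus H|.$$
The *loss* of the output $H$ on the input $G$ is $1-J^*(G,H)$.

The function $\operatorname{dist}$ satisfies the triangle inequality. Since $|G|\le|\pi G\cup H|\le|G|+|\pi G\oplus H|$,
$$\frac{\operatorname{dist}(G,H)}{|G|+\operatorname{dist}(G,H)}\le 1-J^*(G,H)\le\frac{\operatorname{dist}(G,H)}{|G|}.\tag{1}$$

**Definition 3.3 ($k$-symmetry).** An automorphism of $H$ is a renaming with $\pi H=H$. The graph $H$ is *$k$-symmetric* if the orbit of every user under the automorphisms has size at least $k$.

Recall that $H$ is $k$-anonymous if every user's neighborhood is shared by at least $k$ users. Such a graph is $k$-symmetric.

**Definition 3.4 (Separable graphs).** Fix $c\ge1$ and $0<\beta\le1$. A graph is *separable* if every subgraph on $v$ nodes has a set of at most $cv^{1-\beta}$ nodes whose removal leaves components of at most $2v/3$ nodes.

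For suitable $c$ and $\beta$ this covers planar graphs, and more generally graphs excluding any fixed minor (Alon, Seymour and Thomas, 1990). Implied constants in our upper bounds may depend on $c$ and $\beta$.

## 4 Comparison of privacy notions

### 4.1 The role of names

With names, privacy fails even on forests, by a variant of the argument of Epasto et al. Give each user $u$ one uniformly random feature $f_u$, and let $H$ be the output of an $\epsilon$-private mechanism. Replacing $f_u$ by an independent copy $f'_u$ changes at most two edges. Hence, reading $0/0$ as $0$, the expected named Jaccard similarity is at most
$$\sum_u \mathbb E\,\frac{\mathbf 1[(u,f_u)\in H]}{|H|}\le e^{2\epsilon}\sum_u \mathbb E\,\frac{\mathbf 1[(u,f'_u)\in H]}{|H|}\le\frac{e^{2\epsilon}}n.$$

Renaming does not rescue $k$-anonymity, smooth or otherwise. In a $k$-anonymous graph $H$ every feature has degree $0$ or at least $k$. So if $G$ has maximum degree four, as a grid does, then $J^*(G,H)\le4/k$. In contrast, Theorem 5.1 releases a grid privately with similarity $1-o(1)$.

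That theorem needs an assumption beyond sparsity, as the next result shows. Its proof is in Appendix B.1.

**Theorem 4.1.** *Fix $d\ge3$ and $0<\gamma<1$. The best expected similarity $J^*$ that an $\epsilon$-private mechanism can guarantee on all $d$-regular graphs is $2/d+o(1)$ if $n^{-1/4}\le\epsilon\le(1-\gamma)\ln n$. It is $1-o(1)$ if $\epsilon\ge(1+\gamma)\ln n$.*

### 4.2 Hardness of differential privacy

**Theorem 4.2.** *Fix $\epsilon_0>0$. There is $c_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $\delta\le c_0\epsilon$, every $(\epsilon,\delta)$-private mechanism has expected loss*

1. *$\Omega(1/\Lambda(1/\epsilon))$ on some planar dataset of treewidth at most two with user degrees at most two;*
2. *$\Omega(1/\log\log n)$ on some dataset that is a forest.*

We prove part 1 here and part 2 in Appendix B.2. Both proofs store many bits in a graph so that they survive renaming.

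**Lemma 4.3.** *Let $G_x$, for $x\in\{0,1\}^N$, be datasets with at most $2n$ edges. Suppose that flipping one bit changes at most $h$ edges, and that $\operatorname{dist}(G_x,G_y)\ge\lambda\|x-y\|_1$ for all $x,y$. Then every $(\epsilon,\delta)$-private mechanism has expected loss at least $\lambda N(e^{-h\epsilon}-h\delta)/(16n)$ on some $G_x$.*

*Proof.* Take $x$ uniformly at random, let $H=\mathcal M(G_x)$, and let $\hat x$ minimize $\operatorname{dist}(G_{\hat x},H)$. The triangle inequality gives $\operatorname{dist}(G_x,H)\ge\lambda\|x-\hat x\|_1/2$. Also $\lambda\|x-\hat x\|_1\le4n$, so by (1) the loss is at least $\lambda\|x-\hat x\|_1/(8n)$.

Fix all bits except $x_v$, and let $p_b$ be the probability that $\hat x_v\ne b$ when $x_v=b$. Applying privacy $h$ times gives $1-p_1\le e^{h\epsilon}(p_0+h\delta)$, so $p_0+p_1\ge e^{-h\epsilon}-h\delta$. Therefore $\mathbb E\|x-\hat x\|_1\ge N(e^{-h\epsilon}-h\delta)/2$. ∎

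The bits will sit at the leaves of a shallow tree. The following lemma, proved in Appendix A, makes those leaves identifiable using few colors.

**Lemma 4.4.** *Let $r\ge4$ be a power of two and $N_0\ge1$ an integer. There are a rooted tree $T$ with $N\in[N_0/2,N_0]$ leaves and a coloring $\alpha$ of its leaves by $\{1,\dots,r^4\}$ such that:*

1. *All leaves have the same depth $L$, where $1\le L\le\max\{1,2+\log^*N_0-\log^*r\}$. If $r^2<N_0\le4^r$, then $L=2$.*
2. *Nodes of equal depth have equally many children. Internal nodes other than the root have at least $16$.*
3. *Every automorphism $\sigma$ of the rooted tree satisfies $\alpha(\sigma v)\ne\alpha(v)$ for at least half of the leaves $v$ that it moves.*

**The hard instances.** Let $P$ be an integer with $1\le P\le n/12$. Let $W$ be the least power of two that is at least $\max\{P,2^{256}\}$, and let $r\ge4$ be the largest power of two with $r^4\le\log W$. Apply Lemma 4.4 with $N_0=\lfloor n/(6W)\rfloor$. Since $W=O(P)$ and $\log^*r\ge\log^*P-O(1)$,
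$$PN=\Omega(n),\qquad L=O(\Lambda(P)).\tag{2}$$
Let $s_i$ be the number of leaves below a node of height $i$, with $s_0=1$.

The nodes of $T$ are features. To *link* two features with weight $w$ means to create $w$ users adjacent to exactly those two. Given a bit $x_v$ for each leaf $v$, define $G_x$ as follows.

1. Link each node of height $i<L$ to its parent with weight $\lceil Ws_i/L\rceil$.
2. Give each leaf $v$ of color $j$ a set of $2^j$ new features, its *tags*. Link each tag to $v$ with weight $W/2^j$.
3. Create $2WN$ users adjacent only to the root.
4. Reserve $P$ users for each leaf $v$. If $x_v=1$, they are adjacent only to $v$. Otherwise each is adjacent only to a feature reserved for that user.
5. Give each remaining user a feature of its own.

Step 1 uses at most $\sum_{i<L}(N/s_i)(Ws_i/L+1)\le2WN$ users, so steps 1–4 use at most $6WN\le n$. Every feature used can be charged to a different user, so $n$ features suffice. The graph arises from a forest by replacing some edges with parallel paths of length two. It is therefore planar and has treewidth at most two. Every user has degree one or two.

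For $S\subseteq F$, let $w_G(S)$ be the number of users whose neighborhood in $G$ is exactly $S$. Changing one edge changes two of these counts by one, so
$$\sum_S|w_G(S)-w_H(\pi S)|\le2|\pi G\oplus H|.\tag{3}$$

**Lemma 4.5.** *For all $x,y$ and every renaming $\pi$, the number of leaves $v$ of $T$ with $\pi v\ne v$ or $x_v\ne y_v$ is at most $24L\,|\pi G_x\oplus G_y|/P$.*

*Proof.* Write $w_x$ for $w_{G_x}$, and let $\Gamma=\sum_S|w_x(S)-w_y(\pi S)|$. By (3) it suffices to prove the bound $12L\Gamma/P$.

If $\pi$ moves the root, the singleton containing the root contributes at least $2WN-W\ge WN$ to $\Gamma$. Then $N\le\Gamma/P$ and we are done. So assume that $\pi$ fixes the root.

Call an edge $e$ of $T$ *broken* if $w_y(\pi e)=0$. Call a leaf *intact* if its path to the root has no broken edge. A broken edge above $s_i$ leaves contributes at least $Ws_i/L$ to $\Gamma$. Hence at most $L\Gamma/W$ leaves are not intact.

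The linked pairs form a tree, namely $T$ with the tags attached. The root path of an intact leaf is mapped to a path of length $L$ in this tree starting at the root, and so to a root-to-leaf path of $T$. Thus $\pi$, restricted to the root and these paths, is an isomorphism between two rooted subtrees of $T$. By property 2 of Lemma 4.4 it extends, level by level, to an automorphism $\sigma$ of $T$.

Suppose that $v$ is intact and $j=\alpha(v)$ is smaller than $j'=\alpha(\pi v)$. The parent of $v$ is mapped to the parent of $\pi v$, so no tag of $v$ is mapped there. Each tag $g$ of $v$ therefore has $w_y(\{\pi v,\pi g\})\le W/2^{j'}$. The pairs $\{v,g\}$ together contribute at least
$$2^j\left(W/2^j-W/2^{j'}\right)\ge W/2$$
to $\Gamma$. If $j>j'$, the same argument applies to the preimages of the tags of $\pi v$. In both cases the contribution comes from pairs containing $v$, and a pair contains at most two leaves. So at most $4\Gamma/W$ intact leaves change color.

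It follows that $\sigma$ changes the color of at most $(L+4)\Gamma/W$ leaves. By property 3 it moves at most twice that many. Since $\pi$ agrees with $\sigma$ on intact leaves, $\pi$ moves at most $(3L+8)\Gamma/W$ leaves.

Finally, a leaf with $\pi v=v$ and $x_v\ne y_v$ contributes $P$ at $S=\{v\}$. The total count is thus at most $(3L+9)\Gamma/P\le12L\Gamma/P$. ∎

*Proof of Theorem 4.2, part 1.* We may assume $\epsilon\ge24/n$, since increasing $\epsilon$ weakens privacy and $\Lambda(n/24)=1$. Take $P=\lceil1/\epsilon\rceil$. By Lemma 4.5 we can apply Lemma 4.3 with $h=2P$ and $\lambda=P/(24L)$. We have $h\epsilon\le2(1+\epsilon_0)$, so $e^{-h\epsilon}-h\delta=\Omega(1)$ if $c_0$ is small enough. By (2) the loss is $\Omega(PN/(Ln))=\Omega(1/\Lambda(1/\epsilon))$. ∎

### 4.3 Hardness of $k$-symmetry

The same instances resist anonymization, even if edges may be both added and removed.

**Theorem 4.6.** *For $2\le k\le n$ there is a planar dataset, of treewidth at most two and with user degrees at most two, on which every $k$-symmetric graph has loss $\Omega(1/\Lambda(k))$.*

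*Proof.* We may assume $k\le n/6$, since decreasing $k$ weakens the requirement and $\Lambda(\lfloor n/6\rfloor)=1$. Take $P=\lfloor k/2\rfloor$ and $G=G_{(1,\dots,1)}$. Let $H$ be $k$-symmetric, renamed so that $\Delta=|G\oplus H|$ equals $\operatorname{dist}(G,H)$.

Every automorphism $\pi$ of $H$ satisfies $|\pi G\oplus G|\le2\Delta$. By Lemma 4.5 it moves at most $48L\Delta/P$ leaves of $T$. A leaf that is moved by some automorphism is moved by a uniformly random one with probability at least $1/2$. So there are at most $96L\Delta/P$ such leaves.

If a leaf $v$ is fixed by all automorphisms, the users with neighborhood $\{v\}$ in $H$ form a union of orbits. Then $w_H(\{v\})$ is zero or at least $2P$, whereas $w_G(\{v\})=P$. By (3) there are at most $2\Delta/P$ such leaves.

Hence $N\le98L\Delta/P$, and (1) and (2) finish the proof. ∎

## 5 Algorithms and analysis

The following theorem matches both planar lower bounds.

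**Theorem 5.1.**

1. *For every $\epsilon>0$ there is an $\epsilon$-private mechanism with expected loss $O(1/\Lambda(1/\epsilon))$ on every separable dataset.*
2. *Fix $d$. Given $k\le n$ and a separable dataset with user degrees at most $d$, one can find in polynomial time a $k$-symmetric subgraph with loss $O(1/\Lambda(k))$.*

Part 2 needs some restriction on user degrees. If one user holds half of the edges and all others have degree one, then giving that user a symmetric partner costs a constant loss.

### 5.1 Preliminaries

**Lemma 5.2.** *For every fixed nonempty set $\mathcal N$ of graphs there is an $\epsilon$-private mechanism with values in $\mathcal N$ such that*
$$\mathbb E\operatorname{dist}(G,\mathcal M(G))\le\min_{H\in\mathcal N}\operatorname{dist}(G,H)+\frac2\epsilon(\ln|\mathcal N|+1).$$

*Proof.* This is the exponential mechanism. Output $H$ with probability proportional to $\exp(-\epsilon\operatorname{dist}(G,H)/2)$. One edge changes each distance by at most one, which gives privacy. The distance exceeds the minimum by more than $(2/\epsilon)(\ln|\mathcal N|+s)$ with probability at most $e^{-s}$. Integrate over $s\ge0$. ∎

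We use three known facts about separable graphs, with a constant $a=a(c,\beta)$.

- **(S1)** For every $K\ge1$, removing at most $av/K^\beta$ nodes from a separable graph on $v$ nodes leaves components of at most $K$ nodes. This is the recursion of Lipton and Tarjan (1980): splitting a component of size $s>K$ costs $cs^{-\beta}$ per node, and sizes decrease geometrically.
- **(S2)** There are at most $2^{av}$ isomorphism types of separable graphs on at most $v$ nodes (Blandford, Blelloch and Kash, 2003).
- **(S3)** Every $K$-shallow minor of a separable graph has at most $a(K+1)^a$ edges per node (Dvořák and Norin, 2016, Theorem 3). A $K$-shallow minor is obtained by contracting disjoint subgraphs of radius at most $K$ and deleting nodes and edges. In particular $|G|\le2an$.

After decreasing $\beta$ and increasing $a$ if necessary, the set in (S1) can be found in polynomial time (Dvořák and Norin, 2016, Corollary 2).

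### 5.2 Initial algorithm: forests

**Theorem 5.3.** *For $\epsilon\ge n^{-1/2}$ there is an $\epsilon$-private mechanism with expected loss $O(1/\log\log n)$ on every dataset that is a forest.*

*Proof.* Let $K=\lfloor\frac14\log\log n\rfloor$ and root each tree. Working upward, cut the edge above any node whose current subtree has at least $K$ nodes. This cuts at most $2n/K$ edges. Every component is now a root with branches of fewer than $K$ nodes. There are at most $4^K\le\sqrt{\log n}$ rooted shapes of branches.

In each component, round the number of branches of each shape down to its $K$ leading binary digits. Delete all edges meeting the discarded branches. This removes at most a $2^{1-K}$ fraction of the edges.

A rounded count takes at most $2^K(2+\log n)\le\log^2n$ values. Including the side of the root, there are at most $2(\log^2n)^{\sqrt{\log n}}=n^{o(1)}$ types of components. So the resulting graphs fall into at most $(2n+1)^{n^{o(1)}}$ classes under renaming. Apply Lemma 5.2 to a set of representatives, and then (1). ∎

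### 5.3 General algorithm: separable graphs

In a general separable graph, popular nodes may be joined by many short paths, so we must keep them together. For a graph $G'$ and a set $X$ of nodes, call the components of $G'-X$ *pieces*. Isolated nodes count as components. Two pieces are *equivalent* if some side-preserving isomorphism between them preserves each node's set of neighbors in $X$. The *kernel* is the subgraph induced by $X$ and one piece from each equivalence class.

**Lemma 5.4.** *Let $\kappa\ge1$, and suppose that $\Lambda=\Lambda(\kappa)$ exceeds a sufficiently large constant. For every separable $G\subseteq U\times F$ one can find in polynomial time a subgraph $G'$, a set $X$, and the equivalence classes of pieces, such that:*

1. *$|G\setminus G'|=O(n/\Lambda)$;*
2. *every node of $X$ has degree greater than $\Lambda$ in $G$;*
3. *the kernel has at most $z=\lfloor n/(\kappa\Lambda)^2\rfloor$ nodes. In particular $z\ge1$.*

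*Proof.* Let $L=\lceil\Lambda/8\rceil$. Let $D_0$ be the maximum of $\kappa$ and a large constant, and let $D_{i+1}=2^{2^{D_i}}$. Then $\log^*D_{2L}=4L+\log^*D_0<\log^*n$, so $D_{2L}<n$.

**Finding a gap.** For some $i$ with $L\le i<2L$, the nodes with degree in $(D_i,D_{i+1}]$ meet at most $2|G|/L$ edges. Delete those edges. Put $D=D_i$ and $D'=D_{i+1}$, and note that $D\ge\max\{\kappa,L\}$. Let $X$ be the set of nodes whose degree in $G$ exceeds $D'$. Then $|X|\le4an/D'$, and property 2 holds.

Apply (S1) with $K=\lceil D^{2/\beta}\rceil$ to the subgraph induced by the nodes of degree at most $D$ in $G$. Delete all edges meeting the selected nodes. There are at most $D\cdot2an/D^2\le2an/L$ of them. The remaining graph $G'$ satisfies property 1. Each piece has at most $K$ nodes and at most $KD$ neighbors in $X$.

**Counting neighborhoods.** We use a standard argument (see Gajarský et al., 2017). Choose one piece for each distinct neighborhood in $X$, and start with an empty graph $A$ on $X$. Go through the chosen pieces. If a piece has two neighbors that are not yet adjacent in $A$, join one such pair and mark the piece.

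Contracting each marked piece into one end of its edge shows that $A$ is a $K$-shallow minor of $G$. By (S3), every subgraph of $A$ has at most $p=a(K+1)^a$ edges per node. Hence at most $p|X|$ pieces are marked. Also $A$ is $2p$-degenerate, so it has at most $2^{2p}|X|+1$ cliques, counting the empty one. The neighborhood of each unmarked chosen piece is a clique. So there are at most $2^{D^{O(1)}}(|X|+1)$ distinct neighborhoods.

**Counting classes.** A given neighborhood belongs to at most $K2^{K+K^2+K^2D}=2^{D^{O(1)}}$ classes. Since $D'\le n$ and $D$ is large, the number of nodes in the kernel is at most
$$2^{D^{O(1)}}\frac n{D'}\le\frac n{(8D^2)^2}\le\frac n{(\kappa\Lambda)^2}.$$
Finally $D\le\log\log n$, so $K!=n^{o(1)}$ and equivalence can be tested by trying all bijections. ∎

*Proof of Theorem 5.1.* In either part, if the relevant value of $\Lambda$ is bounded by a constant, output the empty graph. Assume that it is large.

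For part 1, let $\kappa=\max\{1,1/\epsilon\}$. Consider all separable graphs that have a kernel of at most $z$ nodes for some $X$. Let $\mathcal N$ contain one of them from each class under renaming. This set does not depend on the input. A member is determined by:

- the isomorphism type of its kernel;
- the side of each kernel node and whether it lies in $X$;
- at most $z$ multiplicities of pieces, with sum at most $2n$.

By (S2),
$$\ln|\mathcal N|+1\le\ln\left(2^{az}4^z\binom{2n+z}{z}\right)+1=O(\sqrt{zn})=O\left(\frac n{\kappa\Lambda}\right).$$
Lemmas 5.2 and 5.4 give expected distance $O(n/\Lambda)$, and (1) gives the loss.

For part 2, let $\kappa=k$ and assume $\Lambda>d$. The algorithm is:

1. Delete all edges of $k$ arbitrary users.
2. Apply Lemma 5.4 to the resulting graph.
3. Delete all edges meeting pieces whose class has fewer than $k$ members.

By property 2 of Lemma 5.4, $X$ contains no user. Steps 1 and 3 therefore delete at most $dk+dkz=O(n/\Lambda)$ edges. The isolated users form one orbit, of size at least $k$. Every other user lies in a piece whose class has at least $k$ members, and exchanging two equivalent pieces is an automorphism. So the output is $k$-symmetric, and (1) bounds its loss. ∎

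For user degrees at most $d$, the same tight rate holds under the node privacy of Epasto et al., which protects all the edges of one user. Keep each user's first $d$ features and run part 1 with $\epsilon/(2d)$. The lower bound carries over for $d\ge2$ because node privacy implies edge privacy.

## 6 Conclusion

On separable graphs, the conflict between differential privacy and Jaccard similarity disappears in the limit once names are dropped. Privacy and structural anonymity then have the same optimal worst-case rate, with $k$ in the role of $1/\epsilon$. We leave open whether a polynomial-time private mechanism attains this rate.

## A Technical lemma

*Proof of Lemma 4.4.* Put $r_1=r$, $r_{i+1}=2^{r_i}$ and $b_i=r_i^2$. Let $T_0$ be a single leaf, and let $T_i$ be a root above $b_i$ copies of $T_{i-1}$. Then $T_i$ has $s_i=b_1\cdots b_i$ leaves. Let
$$\rho_i=\prod_{j=1}^i(1-1/r_j)\ge1-\sum_{j\ge1}1/r_j\ge\tfrac12.$$

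We construct families $A_i$ of $b_{i+1}^2$ leaf colorings of $T_i$ with the following property. For distinct $\alpha,\alpha'\in A_i$ and any automorphism $\sigma$ of $T_i$, the colorings $\alpha$ and $\alpha'\circ\sigma$ differ on at least a $\rho_i$ fraction of the leaves.

Let $A_0$ consist of the $r^4$ colors. Given $A_{i-1}$, index it by $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field with $b_i$ elements. Index the children of the root of $T_i$ by $\mathbb F$. A polynomial $g$ of degree less than $r_i$ defines a coloring of $T_i$: color the subtree of child $y$ by the member $(y,g(y))$ of $A_{i-1}$. Siblings receive distinct members.

Two distinct polynomials use fewer than $r_i$ common members. So any automorphism pairs at least a $1-1/r_i$ fraction of the children in one coloring with children carrying a different member in the other. This gives the fraction $\rho_i$. There are $b_i^{r_i}\ge16^{r_i}=b_{i+1}^2$ polynomials, enough to form $A_i$.

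Let $L\ge1$ be least with $s_L\ge N_0$. Let $T$ be a root above $\lfloor N_0/s_{L-1}\rfloor\le b_L$ copies of $T_{L-1}$, colored by distinct members of $A_{L-1}$. It has between $N_0/2$ and $N_0$ leaves, and property 2 holds. If $L\ge2$, then $r_{L-1}\le s_{L-1}<N_0$, so $L-2+\log^*r\le\log^*N_0$. Together with $s_1=r^2$ and $s_2\ge4^r$, this gives property 1.

For property 3, group the moved leaves by their highest moved ancestor $u$, which may be the leaf itself. Each group consists of all leaves below $u$. The parent of $u$ is fixed, so $\sigma u$ is a sibling of $u$ and carries a different member of the same family $A_i$. Hence at least half of the group changes color. ∎

## B Omitted proofs from Section 4

### B.1 Regular graphs

*Proof of Theorem 4.1.* **Mechanisms.** Randomized response flips each entry with probability $1/(1+e^\epsilon)$ and is $\epsilon$-private. For $\epsilon\ge(1+\gamma)\ln n$ it changes $o(n)$ edges in expectation, so its expected loss is $o(1)$.

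For smaller $\epsilon$, note that every $d$-regular bipartite graph contains a spanning $2$-regular subgraph, by König's theorem. Up to renaming, a $2$-regular graph is determined by a partition of $n$, and there are $e^{O(\sqrt n)}$ partitions. For $\epsilon\ge n^{-1/4}$, Lemma 5.2 returns a $2$-regular graph at expected distance $(d-2)n+o(n)$. Its best overlap $I$ with $G$ has mean $2n-o(n)$. Since $J^*=I/((d+2)n-I)$ is convex in $I$, the expected similarity is at least $2/d-o(1)$.

**Impossibility.** Let $\epsilon\le(1-\gamma)\ln n$. Fix $0<\eta<1$, and put $t=\lceil\eta n\rceil$ and $K=\lceil4/(\gamma\eta)\rceil$. Let $G$ be the union of $d$ independent uniform perfect matchings. They are disjoint with probability tending to $e^{-d(d-1)/2}$ (Erdős and Kaplansky, 1946). The expected number of cycles of length $2j\le K$ is at most $(dn/(n-K))^{2j}=O(1)$. So with probability $1-o(1)$ there are at most $\sqrt n$ cycles of length at most $K$.

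Call $G$ *good* if the matchings are disjoint and this cycle bound holds. It suffices to show that, with probability $1-o(1)$, either $G$ is not good or $J^*(G,\mathcal M(G))<2/d+\eta$.

A *slot* is a pair consisting of a user and one of the $d$ matchings. For a set $R$ of $t$ slots, let $G_R^+$ be the set of edges in those slots and $G_R^-$ the set of edges in the other slots.

For a graph $H$ and a graph $G'$ of maximum degree at most $d$, define a list $\mathcal L(H,G')$. It is empty if $|H|>d^2n$. Otherwise it contains every set $\varphi(Z)$ obtained as follows:

- $B\subseteq H$ is a forest with at most $2n/K$ trees and no isolated nodes;
- $Z\subseteq H\setminus B$ consists of $t$ edges between nodes of $B$;
- $\varphi$ is a side-preserving embedding of $B$ into $G'$.

An embedding has at most $n$ choices for each root and $d$ for each other node. Thus
$$|\mathcal L(H,G')|\le M:=3^{d^2n}\,n^{2n/K}d^{2n}.$$

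Suppose that $G$ is good and $J^*(G,H)\ge2/d+\eta$. Then $|H|\le d^2n$, and $G$ and $H$ have a common subgraph, up to renaming, with at least $(2+3\eta)n$ edges. At least $3\eta n$ of these lie outside a spanning forest of that subgraph. Components that have at most $K$ nodes and contain a cycle hold at most $dK\sqrt n$ edges. So at least $t$ non-forest edges lie in components with more than $K$ nodes, and there are at most $2n/K$ such components. Hence $G_R^+\in\mathcal L(H,G_R^-)$ for some $R$.

Now fix $R$. Since $|G\oplus G_R^-|\le t$, privacy gives
$$P\big(G_R^+\in\mathcal L(\mathcal M(G),G_R^-)\big)\le e^{\epsilon t}\,P\big(G_R^+\in\mathcal L(\mathcal M(G_R^-),G_R^-)\big).$$
On the right, condition on the slots outside $R$ and on $\mathcal M(G_R^-)$. This fixes the list. If $R$ has $t_j$ slots in matching $j$, there are $\prod_jt_j!\ge t!/d^t$ equally likely completions. At most $d^t$ of them produce any given edge set. So the probability on the right is at most $Md^{2t}/t!$.

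A union bound over the at most $2^{dn}$ sets $R$ gives a total of at most
$$\exp\Big(\epsilon t+\frac{2n}K\ln n-t\ln n+O(n)\Big)\le\exp\Big(-\frac{\gamma\eta}2\,n\ln n+O(n)\Big)=o(1).$$
Since $\eta$ was arbitrary, the theorem follows. ∎

### B.2 Forests

*Proof of Theorem 4.2, part 2.* Let $r$ be the least power of two with $r\ge\log n$. Put $\ell=4\log r+1$ and $g=5\ell+3=O(\log\log n)$.

For $b\in\{0,1\}^\ell$, define a *gadget* with $g$ nodes. It is a path $v_0,\dots,v_{4\ell+2}$ rooted at the user $v_0$, with one extra user attached to the feature $v_{4i-3+2b_i}$ for each $i=1,\dots,\ell$. The end of the path is the unique deepest node, so the rooted shape of the gadget determines $b$. Flipping a bit changes two edges.

Apply Lemma 4.4 with $N_0=\lfloor n/g\rfloor$. The tree $T$ has depth two. To form $G_x$, remove its root and make the root's children features, called *hubs*. Replace each leaf $v$ by the gadget that encodes $(\alpha(v),x_v)$, with $v_0$ adjacent to the hub. This uses at most $n$ users and no more features than users. Match the remaining users to unused features. The result is a forest and a dataset.

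Fix $x,y$ and a renaming $\pi$, and let $\Delta=|G_x\oplus\pi^{-1}G_y|$. Call a leaf *intact* if no edge of this symmetric difference meets its gadget. At most $2\Delta$ leaves are not intact.

The image of an intact gadget is a connected set of $g$ nodes of $G_y$ with exactly one outgoing edge. Every hub carries at least two gadgets, so the only such sets are the gadgets themselves. Thus $\pi$ maps each intact gadget to a gadget with the same string, and maps its hub to that gadget's hub. This partial map extends to an automorphism $\sigma$ of $T$ that changes the color of at most $2\Delta$ leaves. By Lemma 4.4, $\sigma$ moves at most $4\Delta$ leaves.

An intact leaf fixed by $\sigma$ has $x_v=y_v$. Hence $\|x-y\|_1\le6\Delta$. Apply Lemma 4.3 with $h=2$, $\lambda=1/6$ and $N=\Omega(n/\log\log n)$, taking $c_0$ small enough that $2\delta\le e^{-2\epsilon_0}/2$. ∎
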